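# Group Rounding: A Termwise Ratio of (1/4+ε)|S| for Large Bundles in Winner Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric rounding of Ge et al. recovers a fraction $1/|S|$ of the contribution of a single-minded player with bundle $S$. This paper shows that, measured against the integer optimum, this fraction can be almost quadrupled for all large bundles at once.

First we treat the winner determination problem (WDP) with one copy of each item. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm. Its termwise factor is $(4-\varepsilon)/|S|$ for bundles with at least $C(\varepsilon)$ items, and at least $1/|S|$ for all bundles. Bundle sizes may be unequal and unbounded. The constant 4 is optimal unless NP ⊆ BPP.

We then obtain the factor $(4-\varepsilon)/\max\{|S|,C(\varepsilon)\}$ when the welfare is a monotone submodular function of the set of winners. This gives monotone submodular $r$-set packing the ratio $(1/4+o(1))r$, whose leading constant is optimal under the same assumption.

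## 1. Introduction

A rounding scheme has a *termwise* guarantee if each term of the objective loses a factor that depends only on that term. A few complicated terms then do not spoil the guarantee for the others.

We study such guarantees for the WDP in a single-minded combinatorial auction. Each of $n$ players wants a nonempty bundle $S_j$ and values it at $v_j\ge0$. A set of players is *feasible* if their bundles are pairwise disjoint, and we seek a feasible set of maximum value. Let $r=\max_j|S_j|$. Ge et al. [9, Theorem 2] prove that their geometric rounding recovers a fraction $\max\{1/r,1/(n-1)\}$ of the optimum. Their proof gives player $j$ the termwise ratio $|S_j|$.

Related work follows two lines. The first keeps the termwise form. Füredi, Kahn and Seymour [8] conjectured the ratio $|S_j|-1+1/|S_j|$ and proved it for bundles of equal size. Chan and Lau [7] made that case algorithmic, and Bansal and Harris [2] proved the conjecture for $r=3$. Anegg, Angelidakis and Zenklusen [1] obtained $|S_j|-(|S_j|-1)x_j$, where $x$ is the fractional solution. These bounds refer to the standard LP, for which projective planes rule out a leading coefficient below 1.

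The second line lowers the coefficient but measures it against the largest bundle. Berman [3] obtained the ratio $(r+1)/2+\varepsilon$, which was improved by Neuwohner [14], Singer and Thiery [16], and Taziki and Zenklusen [17]. Hajiaghayi and Mittal [12] recently reached $(1/4+o(1))r$ and proved a matching hardness result; see also [19]. For monotone submodular objectives, the best leading coefficient we know of is $1/2$ [18, 16].

This paper makes three contributions. In each, $\varepsilon>0$ is fixed and $C$ depends only on $\varepsilon$.

1. We find in polynomial time a feasible set of value at least $\sum_{j\in O}\varphi(|S_j|)v_j$ for every feasible $O$, where
$$\varphi(t)=\max\Big\{\frac1t,\ \frac{4-\varepsilon}{\max\{t,C\}}\Big\}.$$
To our knowledge, the optimal constant 4 was not previously known in termwise form.

2. Given a point $x$ in the convex hull of the feasible sets, we compute a lottery in which each player $j$ wins with probability at least $\varphi(|S_j|)x_j$.

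3. We extend the factor $(4-\varepsilon)/\max\{|S_j|,C\}$ to monotone submodular welfare. This lowers the leading coefficient for submodular $r$-set packing from $1/2$ to $1/4$.

For a comparison, suppose that the optimal bundles have $q$ different sizes, all large powers of two, and that those of size $t$ are worth $t$ in total. The earlier termwise bounds certify about $q$. Discarding the bundles above a cutoff and applying [12] certifies at most about 8. Our bound is $(4-\varepsilon)q$.

The design of the algorithm comes from [12]. It maintains a quadratic potential, alternates coordinate ascent with the selection of small groups of winners, and returns a cutting plane when it is stuck. Our quadratic form is a weighted Motzkin–Straus form [13, 10], and round-or-cut goes back to Carr et al. [5]. We add a harmonic damping of the potential, a selection lemma valid for arbitrary weights and sizes (Lemma 3), a pricing step that protects small bundles, and an amortized cut for submodular objectives.

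Section 2 presents the rounding and applies it to the WDP. Section 3 treats submodular, multi-minded and multi-unit problems. Section 4 concludes.

## 2. The group rounding and winner determination problems

We describe the rounding for a finite set $E$ of *bids*. Bid $e$ has a nonempty bundle $S_e$ and a weight $w_e=s_e^2$, where $s_e>0$ is rational. In this section the bids are the players. A *fractional allocation* is a rational vector $x$ with
$$\sum_{e:\,i\in S_e}x_e\le1\quad\text{for every item } i,\qquad x\ge0. \tag{1}$$

Write $e\sim f$ if $S_e\cap S_f\neq\emptyset$; in particular $e\sim e$. Let $N(e)=\{f:f\sim e\}$ and $N(X)=\bigcup_{e\in X}N(e)$. For a vector $y$, write $y(D)=\sum_{e\in D}y_e$. By (1), $x_e\le 1$ and $x(N(e))\le|S_e|$.

Fix a rational $\varepsilon\in(0,1)$ and set
$$\delta=\frac1{\lceil600/\varepsilon\rceil},\qquad \lambda=\frac14+30\delta,\qquad K=3^{1/\delta},$$
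$$G=32\,\delta^{-5}\,2^{1/\delta},\qquad C=K(4G\delta^{-4}+\delta^{-2}).$$
A *cut* for $x$ is a set $F$ with $x(F)\ge G$ that has no feasible subset of size $G$. Its indicator vector separates $x$ from every feasible set.

Define
$$d_e=\max\{|S_e|,C\},\qquad h_e=\frac{s_ex_e}{d_e},\qquad V=V(x)=\sum_e\frac{w_ex_e}{d_e}=\sum_e s_eh_e .$$
A *state* assigns to each bid an integer $k_e\ge0$ and the mass $u_e=k_eh_e$. A bid is *live* if $k_e\ge1$. To *delete* a set is to put $k_e=0$ on it. For a given state, let
$$\ell_e=u(N(e)),\qquad \sigma(D)=\sum_{e\in D}s_eu_e,$$
$$Q(D)=\sum_{e,f\in D,\ e\sim f}u_eu_f,\qquad \kappa(D)=Q(D)+4\delta\sigma(D).$$
The sum defining $Q$ runs over ordered pairs and includes $e=f$. A nonempty set $X$ of live bids is *cheap* if $\kappa(N(X))\le\lambda w(X)$.

Let $\eta_k=1+\frac12+\dots+\frac1k$, with $\eta_0=0$, and let $\beta(k)=k(1+\delta-\delta\eta_k)$. Then
$$\beta(1)=1,\qquad \beta(k)\le k,\qquad \beta(k+1)-\beta(k)=1-\delta\eta_k .$$
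The potential of a state is
$$\Phi=2\sum_e s_eh_e\beta(k_e)-Q(E).$$
A *move* changes $k_e$ by $\pm1$ for one live bid $e$. It is *improving* if it raises $\Phi$ by more than $\delta s_eh_e$. A state with no improving move is *stable*.

**Algorithm: The group rounding.**

1. Set $M=\emptyset$. If $V=0$, output $M$. Otherwise set $k_e=1$ if $s_eh_e\ge\delta V/|E|$, and $k_e=0$ if not.
2. Make improving moves until the state is stable. If no bid is live, output $M$.
3. Search for a feasible cheap set $X$ of at most $G$ bids. If one exists, add it to $M$, delete $N(X)$, and return to step 2.
4. Otherwise output the set $F$ of Lemma 3(b) below.

**Remark.** A bid that is not live never becomes live, so $M$ stays feasible. Step 3 is carried out by enumeration and succeeds at most $|E|$ times.

**Lemma 1.** *Let $V>0$. The initial state has $\Phi\ge(1-\delta)V$. Along any sequence of improving moves and deletions starting from it, the following hold.*

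*(a) Every $k_e$ is at most $K$. Hence $\sigma(D)\le\frac KC\sum_{e\in D}w_ex_e$ for every $D$.*

*(b) Deleting $D$ lowers $\Phi$ by at most $2\sigma(D)$.*

*(c) In a stable state, every live bid has $\ell_e\le(1+\delta)s_e$, and deleting $D$ lowers $\Phi$ by at most $\kappa(D)$.*

*(d) There are at most $4K|E|/\delta^2$ moves.*

*Proof.* Let $U$ be the initial set of live bids. By the inequality $ab\le(a^2+b^2)/2$,
$$Q(E)=\sum_{e,f\in U,\ e\sim f}x_ex_f\frac{s_e}{d_e}\frac{s_f}{d_f}\le\sum_{e\in U}\frac{w_ex_e}{d_e^2}\,x(N(e))\le\sum_{e\in U}s_eh_e .$$
Thus $\Phi\ge\sum_{e\in U}s_eh_e\ge(1-\delta)V$.

Raising and lowering $k_e=k$ change $\Phi$ by
$$h_e\big(2s_e(1-\delta\eta_k)-2\ell_e-h_e\big)\quad\text{and}\quad h_e\big(2\ell_e-h_e-2s_e(1-\delta\eta_{k-1})\big), \tag{2}$$
respectively. An improving raise therefore requires $\ln(k+1)\le\eta_k<1/\delta$. Together with $d_e\ge C$, this proves (a). Part (b) holds because $\beta(k)\le k$ and a deletion cannot increase $Q(E)$.

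For (c), note that $h_e\le s_e/C\le\delta s_e$. In a stable state both quantities in (2) are at most $\delta s_eh_e$, so every live bid satisfies
$$s_e(1-\delta\eta_{k_e})-\delta s_e\le\ell_e\le(1+\delta)s_e .$$
The left inequality gives $s_eh_e\beta(k_e)-u_e\ell_e\le2\delta s_eu_e$. Deleting $D$ lowers $\Phi$ by exactly
$$2\sum_{e\in D}\big(s_eh_e\beta(k_e)-u_e\ell_e\big)+Q(D),$$
which is at most $\kappa(D)$.

Finally, $\Phi$ starts nonnegative and never exceeds $2KV$. All deletions together lower it by at most $2KV$, and each move raises it by more than $\delta^2V/|E|$. This proves (d). ∎

### 2.1 Approximating the WDP

**Theorem 2.** *For every fixed $\varepsilon$, a deterministic polynomial-time algorithm finds a feasible set $M$ for the single-minded WDP such that*
$$v(M)\ \ge\ \sum_{j\in O}\varphi(|S_j|)\,v_j\qquad\text{for every feasible set } O .$$
*Unless NP ⊆ BPP, the number $4-\varepsilon$ in $\varphi$ cannot be replaced by a constant larger than 4, whatever the constant $C$.*

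Let $\bar r$ be the value-weighted average bundle size in an optimal solution. By Jensen's inequality, the approximation ratio is at most $\min\{\bar r,(\bar r+C)/(4-\varepsilon)\}$. The bound $n-1$ of [9] can be retained by also running the geometric rounding and keeping the better output.

The proof rests on a property of stable states. Summing $\kappa(N(f))$ over the members of a group overcounts the neighbors they share. If they all lie in $N(c)$, then $N(c)$ is paid for only once. For an average $c$, the remaining cost of a member is at most about a quarter of its weight.

**Lemma 3.** *In a stable state with at least one live bid, one can find in polynomial time one of the following:*

*(a) a cheap singleton;*

*(b) a nonempty set $F$ of live bids such that $\sigma(F)\ge\frac{\delta^4}4\max_{f\in F}w_f$ and every subset of $F$ of size $G$ contains a cheap set.*

*Proof.* Only live bids are considered in this proof. They satisfy $0<\ell_e\le(1+\delta)s_e\le2s_e$. Put $W=\sum_fu_fw_f$ and $\sigma_f=\sigma(N(f))$. Then
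$$\sum_fu_f\sigma_f=\sum_es_eu_e\ell_e\le2W. \tag{3}$$
For an ordered pair $f\sim c$, define
$$\pi(f,c)=Q(N(f)\setminus N(c))+12\delta\sigma_f,\qquad \mu(f,c)=\frac{u_fw_f}{W}\cdot\frac{u_c}{\ell_f}.$$
Note that $\mu$ is a probability distribution on these pairs.

*Averaging.* Fix $f$, and put $\rho_e=u(N(e)\cap N(f))$ for $e\in N(f)$. Within $N(f)$, the neighbors of $e$ have mass $\rho_e$ and its non-neighbors have mass $\ell_f-\rho_e$. Therefore
$$\sum_{c\in N(f)}u_c\,Q(N(f)\setminus N(c))\le\sum_{e\in N(f)}u_e\rho_e(\ell_f-\rho_e)\le\frac{\ell_f^3}4 .$$
With (3), this gives
$$\mathbb E_\mu\Big[\frac{\pi(f,c)}{w_f}\Big]\le\frac{(1+\delta)^2}4+24\delta\le\frac14+25\delta .$$
Call $(f,c)$ *good* if $\pi(f,c)\le(\frac14+26\delta)w_f$. By Markov's inequality, the good pairs have measure at least $\delta/(\frac14+26\delta)\ge2\delta$.

Suppose that some good pair has $\min\{\ell_f,\ell_c\}\le\delta s_f$. Then $u(N(f)\cap N(c))\le\delta s_f$, so
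$$\kappa(N(f))\le\pi(f,c)+2\delta s_f\ell_f\le\lambda w_f ,$$
and (a) holds. We may thus assume that every good pair has $\ell_f>\delta s_f$ and $\ell_c>\delta s_f$. Every good pair then satisfies
$$\mu(f,c)\le\frac{u_cs_fu_f}{\delta W},\qquad w_f\le\frac{4w_c}{\delta^2}. \tag{4}$$

*Choosing $F$.* Consider the good pairs with $\sigma_c>8\delta^{-4}w_f$. They have $s_f<\delta^2\sqrt{\sigma_c/8}$. By (4), their measure is at most
$$\frac{\delta}{\sqrt8\,W}\sum_cu_c\ell_c\sqrt{\sigma_c}\le\frac{2\delta}{\sqrt8\,W}\sum_cu_cs_c\sqrt{\sigma_c}\le\delta ,$$
where the last step uses the Cauchy–Schwarz inequality and (3). Let
$$F_c=\{f:\ (f,c)\text{ is good and }\sigma_c\le8\delta^{-4}w_f\}.$$
The pairs with $f\in F_c$ have measure at least $\delta$. By (4),
$$\sum_cu_c\,\sigma(F_c)\ge\delta^2W=\delta^2\sum_cu_cw_c .$$
Choose $c$ with $\sigma(F_c)\ge\delta^2w_c$ and put $F=F_c$. The second inequality in (4) gives $\sigma(F)\ge\frac{\delta^4}4\max_{f\in F}w_f$.

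*Finding a cheap subset.* Let $H\subseteq F$ have size $G$, and put $n_e=|H\cap N(e)|$. For $p\in\{2^{-1},2^{-2},\dots,2^{-1/\delta}\}$, let $m_e=\min\{1,pn_e\}$. If $n_e>0$, then
$$\frac{m_e^2}{p}=n_e\min\Big\{pn_e,\frac1{pn_e}\Big\}.$$
Summed over the $1/\delta$ choices of $p$, this minimum contributes two geometric series, each at most 2. Since $\sum_es_eu_en_e=\sum_{f\in H}\sigma_f$, some $p$ satisfies
$$\sum_es_eu_em_e^2\le4\delta p\sum_{f\in H}\sigma_f . \tag{5}$$

Form $X$ by keeping each member of $H$ independently with this probability $p$. Every pair $e\sim e'$ counted in $Q(N(X))$ is of at least one of three kinds.

- One of $e,e'$ lies in $N(c)$. These pairs contribute at most $2\sum_{e\in N(c)}u_e\ell_e\le4\sigma_c$.

- Both lie in $N(f)\setminus N(c)$ for a single $f\in X$. Their expected contribution is at most $p\sum_{f\in H}Q(N(f)\setminus N(c))$.

- There are distinct $f,f'\in X$ with $e\sim f$ and $e'\sim f'$. The probability of this is at most each of $1$, $pn_e$, $pn_{e'}$ and $p^2n_en_{e'}$, and hence at most $m_em_{e'}$. By (5), the expected contribution is at most
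$$\sum_{e\sim e'}u_eu_{e'}m_em_{e'}\le\sum_eu_e\ell_em_e^2\le8\delta p\sum_{f\in H}\sigma_f .$$

Moreover $\mathbb E\,\sigma(N(X))\le p\sum_{f\in H}\sigma_f$. The definitions of $F_c$ and $G$ give $4\sigma_c\le32\delta^{-4}w(H)/G\le\delta p\,w(H)$. Adding up,
$$\mathbb E\,\kappa(N(X))\le\delta p\,w(H)+p\sum_{f\in H}\pi(f,c)\le\Big(\frac14+27\delta\Big)p\,w(H)<\lambda\,\mathbb E\,w(X).$$
Some outcome therefore has $\kappa(N(X))<\lambda w(X)$. It is nonempty, so it is cheap. ∎

**Theorem 4.** *The group rounding runs in polynomial time. It outputs either a cut for $x$ or a feasible set $M$ with $w(M)\ge(1-\delta)V/\lambda$.*

*Proof.* We may assume $V>0$. The running time follows from Lemma 1(d) and the Remark.

Suppose that step 4 is reached. Singletons are feasible, so none is cheap and Lemma 3 gives a set $F$ as in (b). It has no feasible subset of size $G$, since such a subset would contain a feasible cheap set. By Lemma 1(a),
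$$x(F)\max_{f\in F}w_f\ge\frac CK\,\sigma(F)\ge G\max_{f\in F}w_f .$$
So $F$ is a cut.

Otherwise $\Phi$ goes from at least $(1-\delta)V$ to 0. Moves raise it, and by Lemma 1(c) adding $X$ lowers it by at most $\lambda w(X)$. Hence $(1-\delta)V\le\lambda w(M)$. ∎

Arbitrary positive rational weights can first be rounded down to rational squares, losing a factor of at most $1-\delta$. Since $(1-\delta)^2/\lambda\ge4-\varepsilon$, Theorem 4 then yields a cut or a feasible set of weight at least $(4-\varepsilon)\sum_ew_ex_e/d_e$.

This bound is weak for small bundles. We protect them by charging each large bundle for the small ones it displaces.

**Theorem 5.** *Given a fractional allocation $x$ and rational values $v_j$ of any sign, one can find in polynomial time either a cut for $x$ or a feasible set $M$ with $v(M)\ge\sum_j\varphi(|S_j|)v_jx_j$.*

*Proof.* Remove the players with $v_j\le0$ or $x_j=0$. Put $\theta=C/(4-\varepsilon)$ and $\varphi_j=\varphi(|S_j|)$. Let $A$ be the set of players with $|S_j|\le\theta$, and let $L$ be the rest. Then $\varphi_j=1/|S_j|$ on $A$, while $\varphi_j=(4-\varepsilon)/d_j\le1/\theta$ on $L$.

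For $a\in A$ and $j\in L$, define
$$t_a=x(N(a)\cap A),\qquad b_a=\frac{v_ax_a}{t_a},\qquad v'_j=v_j-b(N(j)\cap A).$$
Here $b_a$ is the expected value that $a$ receives when $A$ alone is rounded by exponential clocks [1].

Apply the group rounding to the players of $L$ with $v'_j>0$, using the weights $v'_j$. If it gives a cut, return the cut. Otherwise we obtain a feasible $M_1\subseteq L$ with $v'(M_1)\ge\sum_{j\in L}\varphi_jv'_jx_j$.

Next run the following greedy rule (compare [15]) on $A\setminus N(M_1)$. Select a remaining player $a$ maximizing $v_a/t_a$, remove $N(a)$, and repeat. The players removed in one step have total $b$-value at most $(v_a/t_a)\,t_a=v_a$. So the selected set $M_0$ has $v(M_0)\ge b(A\setminus N(M_1))$.

The set $M=M_0\cup M_1$ is feasible, and
$$v(M)\ge v'(M_1)+b(A)\ge\sum_{j\in L}\varphi_jv_jx_j+\sum_{a\in A}b_a\Big(1-\sum_{j\in N(a)\cap L}\varphi_jx_j\Big).$$
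In the inner sum, $\varphi_j\le1/\theta\le1/|S_a|$ and $x(N(a)\cap L)\le|S_a|-t_a$. The term of $a$ is therefore at least $b_at_a/|S_a|=\varphi_av_ax_a$. ∎

Cuts are handled by the following form of the round-or-cut method.

**Lemma 6.** *Let $a\in\mathbb Q^E$ be nonzero, and let $\chi\in\{0,1\}^E$ be unknown. Suppose that a polynomial-time procedure, given a rational $x$, either accepts $x$ or returns a vector $b$ with $b\cdot x>b\cdot\chi$. Suppose also that the encoding length of $b$ has a polynomial bound independent of $x$. Then one can compute in polynomial time a list of accepted points, one of which has $a\cdot x\ge a\cdot\chi$.*

*Proof.* The proof is in the Appendix.

*Proof of Theorem 2.* We may assume $v\neq0$. Apply Lemma 6 with $a_j=\varphi(|S_j|)v_j$ and with $\chi$ the indicator vector of $O$. The procedure returns a violated constraint of (1) if there is one. Otherwise it applies Theorem 5, and either returns the indicator vector of a cut or records $M$ and accepts. The best recorded set has value at least $a\cdot\chi$. The computation does not depend on $O$, so the bound holds for all feasible $O$.

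For the last claim we use [12, Theorem 1.5]. It states that, for every $\gamma>0$ and all sufficiently large $k$, approximating unweighted $k$-dimensional matching within $k/(4+\gamma)$ is NP-hard under randomized reductions. Replacing $4-\varepsilon$ by $4+\gamma$ would achieve this ratio for all $k\ge C$. ∎

We also obtain a statement about individual winning probabilities.

**Corollary 7.** *Given a rational point $x$ in the convex hull of the feasible sets, one can compute in polynomial time a distribution on feasible sets in which each player $j$ wins with probability at least $\varphi(|S_j|)x_j$.*

*Proof.* We use [1, Theorem 4], which extends a result of Carr and Vempala [6]. Let $p\in[0,1]^E$ be rational, and suppose that for every weight vector $v$ an algorithm finds a member $M$ of a set family with $v(M)\ge v\cdot p$. Then polynomially many calls and polynomial further work produce a distribution on the family with marginals at least $p$.

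Our point $x$ has no cut. So Theorem 5 supplies such an algorithm for $p_j=\varphi(|S_j|)x_j$. ∎

## 3. Submodular WDPs

We now let the welfare of a set $M$ of winners be $g(M)$. The function $g$ is monotone and submodular, with $g(\emptyset)=0$. It is given by an oracle returning rational values of polynomial length. Write $g(X\mid M)=g(X\cup M)-g(M)$.

The difficulty is that a bid can lose its value as $M$ grows. We let each player bid at several weights, and we accept a group only if it delivers almost all of its weight. Sets containing no such group are discarded. At the end, a single inequality shows either that little was discarded or that $x$ can be cut off.

Let $v_*=\max_jg(\{j\})$, which we may assume positive. Choose a rational $s>0$ with $v_*\le s^2\le4v_*$. The *levels* are the numbers $s^2(1-\delta)^{2i}$, $i\ge0$, that are at least $(1-\delta)^2\delta v_*/n$. For each player $j$ and each level $w$, the set $E$ contains a bid with bundle $S_j$ and weight $w$.

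On a set of bids, $g$ takes its value on the corresponding set of players. It remains monotone and submodular.

**Algorithm: The submodular group rounding.**

1. Initialize $M$ and the state as before, and set $D=\emptyset$ and $\Lambda=0$. If $V=0$, stop.
2. Make improving moves until the state is stable. If no bid is live, stop.
3. Search for a feasible cheap set $X$ of at most $G$ bids with $g(X\mid M)\ge(1-\delta)w(X)$. If one exists, add it to $M$, delete $N(X)$, and return to step 2.
4. Otherwise let $F$ be the singleton or the set given by Lemma 3. Add $F$ to $D$ and $\sigma(F)$ to $\Lambda$. Then delete $F$ and return to step 2.

**Theorem 8.** *For every fixed $\varepsilon$, a deterministic polynomial-time algorithm finds, for monotone submodular $g$, a feasible set $M$ with the following property. For every feasible set $O=\{o_1,\dots,o_q\}$, listed in any order,*
$$g(M)\ \ge\ (4-\varepsilon)\sum_{i=1}^q\frac{g(\{o_i\}\mid\{o_1,\dots,o_{i-1}\})}{\max\{|S_{o_i}|,C\}} .$$
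*In particular, its approximation ratio is at most $\max\{r,C\}/(4-\varepsilon)$.*

*Proof.* Denote the numerators by $a_i$ and the sum by $T$. The best single player is one candidate output, so we may assume $v_*<4T$.

Drop the players $o_i$ with $a_i<\delta v_*/n$. This lowers the sum by at most $\delta v_*/C\le\delta T$. For each remaining $o_i$, take its bid at the largest level not exceeding $a_i$. These bids form a feasible set $O^*$, with indicator vector $\chi$. The choice of levels and submodularity give
$$V(\chi)\ge(1-\delta)^3T,\qquad w(Y)\le g(Y)\quad\text{for all }Y\subseteq O^*. \tag{6}$$

Run the submodular group rounding on any fractional allocation $x$. Each return to step 2 follows the deletion of a live bid, so by Lemma 1(d) the running time is polynomial. We claim that at termination
$$w(O^*\cap D)\le\frac{g(M)}\delta+4G\delta^{-4}\Lambda . \tag{7}$$

Consider a set $F$ discarded in step 4, and the state at that moment. Remove cheap sets from $O^*\cap F$, one at a time and each of size at most $G$, until none is left. If $F$ is a cheap singleton, nothing remains. Otherwise Lemma 3(b) shows that fewer than $G$ bids remain, and their total weight is at most $4G\delta^{-4}\sigma(F)$.

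Each removed set $X$ is feasible and cheap, yet it failed step 3. Marginal values only decrease, so $g(X\mid M)\le(1-\delta)w(X)$ also holds for the final $M$. The discarded sets are disjoint, and hence so are all the removed sets. Let $Y$ be the union of the removed sets. By (6), monotonicity and submodularity,
$$w(Y)\le g(Y)\le g(M)+\sum_Xg(X\mid M)\le g(M)+(1-\delta)w(Y).$$
Thus $w(Y)\le g(M)/\delta$. Adding the weights of the remaining bids proves (7).

Now define a procedure for Lemma 6. If $x$ violates (1), it returns a violated constraint. Otherwise it runs the rounding. If $\sum_{e\in D}w_ex_e$ exceeds the right side of (7), it returns the vector equal to $w$ on $D$ and to zero elsewhere. By (7), this vector separates $x$ from $\chi$. In the remaining case it records $M$ and accepts.

For an accepted $x$, Lemma 1(a) gives
$$(4G\delta^{-4}+\delta^{-2})\Lambda=\frac CK\Lambda\le\sum_{e\in D}w_ex_e\le\frac{g(M)}\delta+4G\delta^{-4}\Lambda ,$$
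so $\Lambda\le\delta g(M)$. By Lemma 1, step 3 lowers $\Phi$ by at most $\lambda w(X)$ and step 4 by at most $2\sigma(F)$. Also $g(M)\ge(1-\delta)w(M)$ by the test in step 3. Therefore
$$(1-\delta)V(x)\le\lambda w(M)+2\Lambda\le\frac{\lambda+2\delta}{1-\delta}\,g(M).$$

By Lemma 6, some accepted point has $V(x)\ge V(\chi)$. For that point, (6) gives
$$g(M)\ge\frac{(1-\delta)^5}{1/4+32\delta}\,T\ge(4-532\delta)T\ge(4-\varepsilon)T .$$
The algorithm outputs the best of the recorded sets and the single players. It does not depend on $O$ or on its order. The ratio follows from $\sum_ia_i=g(O)$. ∎

Additive functions are submodular, so the hardness result of [12] applies here too. Unless NP ⊆ BPP, the best polynomial-time ratio for monotone submodular $r$-set packing is therefore $(1/4+o(1))r$ as $r\to\infty$.

### 3.1 Multi-minded and multi-unit WDPs

**Corollary 9.** *Fix $\varepsilon$, and consider either of the following auctions.*

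*(a) Items have one copy. Each player lists nonempty bundles with nonnegative values and may win one of them.*

*(b) Item $i$ has $B_i\ge1$ copies. Players are single-minded and need one copy of each item in their bundle. The largest bundle size $r$ is a fixed constant.*

*One can find in polynomial time an allocation of value at least $(4-\varepsilon)\sum v(S)/\max\{|S|,C\}$, where the sum runs over the bundles awarded in any feasible allocation.*

*Proof.* In (a), treat every listed bundle as a separate single-minded player. Let $g$ be the sum, over the original players, of the largest value among their accepted bundles. This function is monotone and submodular. Apply Theorem 8 and keep each player's best accepted bundle.

In (b), we may assume $B_i\le n$. Treat the copies as distinct items, and let each player list the at most $n^r$ ways of choosing copies of its bundle. This is an instance of (a). ∎

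## 4. Concluding Remarks

For large bundles, the termwise factor of the geometric rounding can be multiplied by almost four, and no larger constant is possible unless NP ⊆ BPP. The same constant holds for monotone submodular welfare.

The result is asymptotic. Both $C$ and the exponent of the running time are $2^{O(1/\varepsilon)}$, and for small bundles Theorem 2 only preserves the factor $1/|S|$. When values are additive and all bundles have the same size, [12] has better lower-order terms and running times.

Two questions remain. The first is whether the termwise bound can be obtained with an exponent independent of $\varepsilon$. The second concerns auctions with at least $B\ge2$ copies of every item, where a ratio $O(r^{1/B})$ is known [4]. Selecting groups may improve its constant, but conflicts there involve more than two players and Lemma 3 does not apply.

## APPENDIX

### Proof of Lemma 6

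We use [11, Theorem 6.4.1]. Given a strong separation oracle for a polyhedron and a bound on the encoding length of its defining inequalities, a deterministic oracle-polynomial algorithm either finds a point of the polyhedron or reports that it is empty.

Run this algorithm with a length bound large enough for the empty set and for every one-point set $\{y\}$ with $y\in\{0,1\}^E$. Answer each query $x$ by calling the procedure. If it returns $b$, answer $b$. If it accepts, add $x$ to the list and answer $-a$.

All these answers are legal for the empty polyhedron. The algorithm therefore stops in polynomial time and reports emptiness.

Suppose that every listed point had $a\cdot x<a\cdot\chi$. Then all the answers would also be legal for the nonempty polyhedron $\{\chi\}$, and the report would be wrong. Hence some listed point has $a\cdot x\ge a\cdot\chi$. ∎
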